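\documentclass[10pt,conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{A Short Proof of the Parametric Rate for\\ Ensembles of $k$-NN Error Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limiting error rates of $k$-NN classifiers can be combined to approximate divergences and other density functionals. A theorem of Wisler, Moon and Berisha states that a weighted ensemble over training set sizes estimates these limits at the parametric rate in every dimension. Its proof relies on an expansion of the $k$-NN risk, obtained in earlier work by a multidimensional Laplace method, and on a variance bound that is stated without derivation. In this paper we prove the theorem, including both ingredients, in about a page. We write the risk exactly as the average of one even function of one variable under a beta distribution, so that the expansion becomes Taylor's theorem. Two examples show that a positivity condition and an absolute value, both left out of the original statement, are needed.
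\end{abstract}

\section{Introduction}

Divergences between distributions are used throughout signal processing, and it is often desirable to estimate them without first estimating densities. Wisler, Moon and Berisha \cite{wisler} do so with linear combinations of $k$-NN error rates, whose limits are known functionals of the class densities \cite{cover}. These error rates have a large bias in high dimension. Snapp and Xu \cite{snappxu} had addressed the bias by extrapolating in the sample size. In \cite{wisler} it is cancelled by the optimally weighted ensembles of Sricharan, Wei and Hero \cite{sricharan}, and the main theorem gives a mean squared error (MSE) of $\Oh(N^{-1})$ from $N$ samples.

The argument printed in \cite{wisler} is brief because it starts from two substantial facts, which are also the hypotheses of the general ensemble theorem in \cite{sricharan}. The first is an expansion of the $k$-NN risk in powers of $N^{-1/d}$. This is the main result of Psaltis, Snapp and Venkatesh \cite{psaltis} for $k=1$, and of Snapp and Venkatesh \cite{snapp} for general $k$. It is obtained there by a lengthy asymptotic analysis of multidimensional Laplace integrals, which also yields formulas for the leading coefficients. The ensemble only needs the coefficients to exist. We get this from the exact identity \eqref{eq:identity}, which places the distribution in a single function $h$ and the sample size in a single beta variable. No asymptotic integration is left to do, and this is our main simplification.

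The second fact is that each held-out error rate has variance $\Oh(N^{-1})$. The factor $1/(4N)$ that appears in \cite{wisler} bounds this variance for a fixed training set, but the training set is random too. We bound the full variance by a short counting argument. One inequality then completes the proof.

The individual tools are known. Chaudhuri and Dasgupta \cite{chaudhuri} condition on the $(k+1)$th neighbor and measure balls by their probability. Okuno and Shimodaira \cite{okuno} expand ball averages of the posterior in even powers of the radius. Berrett, Samworth and Yuan \cite{berrett} invert the mass of a ball and take beta moments to expand the bias of entropy estimators. Combining Stone's cones \cite{stone} with the Efron--Stein inequality is standard for nearest neighbor statistics \cite{biau}, and the final comparison with exactly cancelling weights is taken from \cite{wisler}. Our contribution is to assemble these tools into a short and complete proof.

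\section{Nearest Neighbor Basis Functions}

Let $(X,Y)\in\Reals^d\times\{0,1\}$ have class priors $p_0,p_1>0$ and class densities $f_0,f_1$ with supports $S_0,S_1$. The law $\mu$ of $X$ has density $f=p_0f_0+p_1f_1$ and support $S=S_0\cup S_1$. The posterior is $\eta=p_1f_1/f$, which we take to be $0$ on $S\setminus S_1$ and $1$ on $S\setminus S_0$. We write $B(x,r)$ for the open Euclidean ball. Since $\mu$ has a density, ties between distances have probability zero.

Fix $k\geq1$. Let $\psi(y,q)$ be the probability that $k$ independent Bernoulli$(q)$ votes fail to give the label $y$ a strict majority. This is a polynomial in $q$. The basis function to be estimated is
\begin{equation}
R_k(\infty)=\E\big[\psi(Y,\eta(X))\big].
\label{eq:limit}
\end{equation}
A tied vote counts as an error, which makes \eqref{eq:limit} agree with the formula in \cite{wisler} for even as well as odd $k$.

Let $R_k(M)$ be the error probability of the $k$-NN classifier trained on $M>k$ independent copies of $(X,Y)$, averaged over the training set. Let $R_k(N,l)$ be the fraction of errors it makes on $N$ further independent copies when $M=\lceil lN\rceil$. Thus $\E[R_k(N,l)]=R_k(M)$.

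\section{Convergence of the Ensemble Estimate}

Put $s=\lceil d/2\rceil$ and $\J=\{2,\dots,s-1\}$. We assume:
\begin{itemize}
\item[(A)] $S$ is compact, and on some open set containing $S_0\cap S_1$ the densities $f_0,f_1$ are $C^s$ and $f>0$.
\end{itemize}
This holds in the usual setting of the risk expansion \cite{psaltis,snapp}, where $f$ is bounded away from zero on a compact support, the class densities are smooth in its interior, and one of them vanishes near its boundary. The summary of these conditions in \cite{wisler} omits the positivity of $f$.

Fix $l_1,\dots,l_L\in(0,1]$ and $\lambda>0$. For $\bw\in\Reals^L$ define
\begin{equation*}
\Phi_k(N,\bw)=\sum_{i}w_iR_k(N,l_i),\quad
\gamma_j(\bw)=\sum_{i}w_il_i^{-j/d}.
\end{equation*}
The $L$ error rates may share data and may be arbitrarily dependent. Exact cancellation of the bias terms requires
\begin{equation}
\gamma_0(\bw)=1,\qquad \gamma_j(\bw)=0\quad(j\in\J).
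\label{eq:exact}
\end{equation}
The relaxed weights $\bw_r$, which depend on $N$, solve
\begin{equation}
\begin{aligned}
\min_{\bw,\epsilon}\quad&\epsilon\\
\text{subject to}\quad&\gamma_0(\bw)=1,\qquad \|\bw\|^2\leq\lambda\epsilon,\\
&|\gamma_j(\bw)|\leq\epsilon N^{\frac jd-\frac12}\quad(j\in\J).
\end{aligned}
\label{eq:relaxed}
\end{equation}
The absolute value is present in \cite{sricharan}. It is not printed in \cite{wisler}, although the proof there needs it. Section~\ref{sec:examples} shows that the theorem is false if either the absolute value or the positivity of $f$ is dropped.

\begin{thm}[{\cite[Theorem 1]{wisler}}]
\label{thm:main}
Assume (A). If \eqref{eq:exact} has a solution $\bw_0$, then
\begin{equation*}
\E\Big[\big(\Phi_k(N,\bw_r)-R_k(\infty)\big)^2\Big]=\Oh(N^{-1}).
\end{equation*}
\end{thm}

\textbf{Proof:} We treat the mean and the variance of one error rate, and then apply the weights.

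\smallskip
\textit{Lemma 1:} There are constants $c_j$, zero for odd $j$, such that
\begin{equation}
R_k(M)=R_k(\infty)+\sum_{j\in\J}c_jM^{-j/d}+\Oh(M^{-1/2}).
\label{eq:expansion}
\end{equation}

\textit{Proof of Lemma 1:} For $x\in S$ and $0<|t|<1$, let $q(x,t)$ be the conditional probability of class $1$ in a ball with center $x$ and $\mu$-mass $|t|^d$. (Such a ball exists and is unique up to a $\mu$-null set.) Set $q(x,0)=\eta(x)$ and
\begin{equation*}
h(t)=\E\big[\psi(Y,q(X,t))\big].
\end{equation*}
Then $h$ is even and bounded, and $h(0)=R_k(\infty)$.

Fix a test pair $(x,y)$. Let $B$ be the open ball about $x$ whose radius is the distance to the $(k+1)$th nearest training point, and let $U=\mu(B)$. Given $B$ and the indices of the $k$ points inside it, those points are independent draws conditioned to lie in $B$. Their labels are therefore independent Bernoulli$(q(x,U^{1/d}))$ variables. The masses $\mu(B(x,\|X_a-x\|))$ associated with the training points $X_1,\dots,X_M$ are independent and uniform on $[0,1]$, and $U$ is the $(k+1)$th smallest of them. So the law of $U$ does not depend on $(x,y)$, and averaging gives
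\begin{equation}
R_k(M)=\E\big[h(U^{1/d})\big],\quad U\sim\mathrm{Beta}(k+1,M-k).
\label{eq:identity}
\end{equation}

Next we check that, for each $x_0\in S$, $q$ agrees with a $C^s$ function near $(x_0,0)$. If $x_0\notin S_0\cap S_1$, some ball $B(x_0,3\rho)$ meets only one of the two supports. For $\|x-x_0\|<\rho$ we have $B(x_0,\rho)\subset B(x,2\rho)\subset B(x_0,3\rho)$, so $q$ is constant for these $x$ and $|t|^d<\mu(B(x_0,\rho))$. If $x_0\in S_0\cap S_1$, put
\begin{equation*}
A_y(x,r)=p_y\!\int_{\|z\|<1}\! f_y(x+rz)\,dz,\qquad A=A_0+A_1.
\end{equation*}
Near $(x_0,0)$ these functions are $C^s$ and $A>0$. Class $y$ has mass $|r|^dA_y(x,r)$ in $B(x,|r|)$, so
\begin{equation*}
q\big(x,\,rA(x,r)^{1/d}\big)=A_1(x,r)/A(x,r).
\end{equation*}
The map $(x,r)\mapsto(x,rA(x,r)^{1/d})$ fixes $(x_0,0)$ and has Jacobian $A(x_0,0)^{1/d}>0$ there. It thus has a local $C^s$ inverse, which completes the check.

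Since $S$ is compact, the first $s$ derivatives of $q$ in $t$ are bounded and continuous on $S\times(-\delta,\delta)$ for some $\delta>0$. Hence $h$ is $C^s$ near $0$. As $h$ is even and bounded, Taylor's theorem gives
\begin{equation*}
h(t)=h(0)+\sum_{j\in\J}h_jt^j+\Oh(t^s)
\end{equation*}
on all of $[0,1)$, with $h_j=0$ for odd $j$. Substitute this in \eqref{eq:identity} and use the beta moments
\begin{align*}
\E[U^\theta]&=\frac{\Gamma(k+1+\theta)}{k!}\,\frac{M!}{\Gamma(M+1+\theta)}\\
&=\frac{\Gamma(k+1+\theta)}{k!}\,M^{-\theta}\big(1+\Oh(M^{-1})\big).
\end{align*}
Since $s/d\geq1/2$, we obtain \eqref{eq:expansion} with $c_j=h_j\Gamma(k+1+j/d)/k!$.\hfill$\square$

\smallskip
\textit{Lemma 2:} For fixed $l>0$, $\V[R_k(N,l)]=\Oh(N^{-1})$.

\textit{Proof of Lemma 2:} The Efron--Stein inequality \cite[Theorem 3.1]{boucheron} states that a bounded function $T$ of independent variables satisfies $\V[T]\leq\sum_a\E[(T-T_a)^2]$, where $T_a$ is any bounded function of the variables other than the $a$th. Let $T=NR_k(N,l)$ be the number of errors, and let $T_a$ be that number after the $a$th labeled point is deleted. Deleting a test point changes $T$ by at most $1$. Deleting the training point $X_1$ changes it by at most the number $D$ of test points that \emph{use} $X_1$, meaning that $X_1$ is one of their $k$ nearest training points. By symmetry,
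\begin{equation*}
\V[T]\leq N+M\E[D^2],\qquad \E[D^2]\leq Nk/M+N^2p,
\end{equation*}
where $p$ is the probability that two given test points $X,X'$ both use $X_1$.

Partition $\Reals^d\setminus\{0\}$ into $\nu=\nu(d)$ cones, within each of which all angles are less than $60^\circ$, and move the apex to $X_1$. If $x,z$ lie in one cone and $\|z-X_1\|\leq\|x-X_1\|$, the law of cosines gives $\|x-z\|<\|x-X_1\|$. Among the $M+1$ exchangeable points $X,X',X_2,\dots,X_M$, mark in each cone the $k+1$ closest to $X_1$ (all of them if there are fewer). If $X$ is unmarked, at least $k$ training points are closer to it than $X_1$ is, so it does not use $X_1$. The same holds for $X'$. At most $\nu(k+1)$ points are marked, so exchangeability gives $p\leq\nu^2(k+1)^2/M^2$. Therefore
\begin{equation*}
\V[R_k(N,l)]\leq\frac{k+1}{N}+\frac{\nu^2(k+1)^2}{M}.\tag*{$\square$}
\end{equation*}

By the two lemmas,
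\begin{equation*}
R_k(N,l_i)=R_k(\infty)+\sum_{j\in\J}c_j(l_iN)^{-j/d}+\xi_i
\end{equation*}
with $\E\|\bxi\|^2=\Oh(N^{-1})$. Multiply by $w_i$ and sum. For any feasible point $(\bw,\epsilon)$ of \eqref{eq:relaxed}, this gives
\begin{equation*}
|\Phi_k(N,\bw)-R_k(\infty)|\leq\frac{\epsilon}{\sqrt N}\sum_{j\in\J}|c_j|+\sqrt{\lambda\epsilon}\,\|\bxi\|.
\end{equation*}
The point $(\bw_0,\|\bw_0\|^2/\lambda)$ is feasible for every $N$, so the optimal $\epsilon$ is bounded. Squaring and taking expectations proves the theorem.\hfill$\blacksquare$

\smallskip
Assumption (A) entered only through \eqref{eq:expansion}, since Lemma~2 needs nothing but the absence of distance ties. The proof therefore also covers every other tie-free distribution for which the expansion is granted, as it is in \cite{wisler}, including the case where $d$ in \eqref{eq:expansion} is an intrinsic dimension.

The consequence for density functionals is immediate. For fixed $\alpha_1,\dots,\alpha_K$, the triangle inequality in $L^2$ shows that $\sum_k\alpha_k\Phi_k(N,\bw_r)$ estimates $\sum_k\alpha_kR_k(\infty)$ with MSE $\Oh(N^{-1})$.

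\section{Analytical Examples}
\label{sec:examples}

This section is not needed for the proof. It justifies the two places where our statement differs from the wording of \cite{wisler}. Both examples have $k=1$.

\textit{The absolute value is needed.} Let $d=10$, so that $\J=\{2,3,4\}$. Take $L=4$ distinct values $l_i$. Then \eqref{eq:exact} is solvable, because its matrix is a generalized Vandermonde matrix with distinct positive nodes. Let $f$ be smooth, compactly supported, and equal to a constant $\kappa>0$ on an open ball. Let $\eta\not\equiv0$ be smooth, with values in $[0,1]$ and compact support in that ball. Then (A) holds. For small $t$, $q(x,t)$ is the Lebesgue average $\eta_r(x)$ of $\eta$ over $B(x,r)$, where $r$ is a fixed multiple of $|t|$. Since $\int\eta_r=\int\eta$,
\begin{equation*}
h(t)=2\kappa\int\eta-2\kappa\int\eta\,\eta_r.
\end{equation*}
The coefficient of $r^4$ in $\eta_r$ is $\Delta^2\eta/(8(d+2)(d+4))$, and $\int\eta\,\Delta^2\eta=\int(\Delta\eta)^2>0$. So $c_4\neq0$, while $c_3=0$.

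Write $z_i=l_i^{-1/d}$, and let $\bv$ be the shortest vector with $\gamma_0(\bv)=1$ and $\gamma_2(\bv)=0$. It has the form $v_i=a-bz_i^2$, and the two constraints force $a=\|\bv\|^2>0$ and $b>0$. With $\tau=\sqrt{a/b}$,
\begin{equation*}
\gamma_j(\bv)=\sum_iv_iz_i^2\big(z_i^{j-2}-\tau^{j-2}\big)<0\quad(j=3,4).
\end{equation*}
Thus $(\bv,a/\lambda)$ is feasible once the absolute value is removed from \eqref{eq:relaxed}. The minimizer $(\bw,\epsilon)$ of that one-sided program then has $\|\bw\|^2\leq\lambda\epsilon\leq a$. Since $\langle\bv,\bw\rangle=a-b\gamma_2(\bw)$,
\begin{equation*}
0\leq\|\bw-\bv\|^2\leq2b\gamma_2(\bw)\leq(2ab/\lambda)N^{\frac2d-\frac12}.
\end{equation*}
So $\bw\to\bv$, and the term $j=2$ contributes $\Oh(N^{-1/2})$ to the bias. By Lemma~1 the bias is $(c_4\gamma_4(\bv)+o(1))N^{-2/5}$, and the MSE is at least of order $N^{-4/5}$.

\textit{Positivity is needed.} Let $d=4$ and $L=l_1=1$, so that $s=2$, $\J$ is empty and $\bw_r=1$. The functions
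\begin{equation*}
g_y(u)=|u|^5\max\{(-1)^y\sin(1/u),0\}^3,\quad g_y(0)=0,
\end{equation*}
are $C^2$. Choose smooth functions $\chi,\zeta\geq0$ that are positive exactly on $(-3,3)^4$ and on $(-4,4)^4\setminus[-3,3]^4$, respectively. Up to a common normalizing constant, let
\begin{align*}
p_0f_0(x)&=\chi(x)g_0(x_1)+\zeta(x),\\
p_1f_1(x)&=\chi(x)g_1(x_1).
\end{align*}
Both densities are $C^2$ on $\Reals^4$ and compactly supported, and $f_1$ vanishes near the boundary of $S=[-4,4]^4$. Since $f_0f_1=0$, we have $R_1(\infty)=0$.

Put $u=N^{-1/13}$ with $N$ large. The slab $[u,2u]\times[0,1]^3$ has mass of order $u^6$. The ball of radius $30u^2$ about any point of the slab contains an axis-parallel cube of side $30u^2$, across which $\sin(1/x_1)$ completes a full period. Each class therefore has mass of order $u^5u^8=1/N$ in this ball, uniformly over the slab. With probability bounded away from zero, the ball contains exactly one training point and its label differs from the test label. The bias is thus at least of order $N^{-6/13}$, and the MSE at least of order $N^{-12/13}$.

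\section{Conclusion}

We have given a complete proof that the ensemble of \cite{wisler} estimates the limiting $k$-NN error rate with MSE $\Oh(N^{-1})$, for every $k$ and $d$ and with $\lceil d/2\rceil$ derivatives. Conditioning on the $(k+1)$th neighbor turns the risk into a beta average of a smooth even function, so the expansion on which the method rests follows from Taylor's theorem in one variable. The variance bound needs no smoothness, and the weights enter through a single inequality.

\end{document}
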